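# A Short Proof of the Popularity Growth Theorem for Evolving Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation model of Alaa, Ahuja and van der Schaar, agents of several types are born one at a time and search for others to follow. Their popularity growth theorem concerns fully tolerant and fully intolerant societies. It says that an agent's expected number of followers grows logarithmically if nobody searches through followees of followees, and at least as a power of time if everybody does. We prove it for both societies at once, using one symmetry identity and one linear recursion, with no mean-field or continuous-time approximation. We recover the original logarithmic constants and, when every agent forms at least two links, the original exponent for tolerant societies. This condition is tacit in the original proof, and the statement fails without it. For intolerant opportunistic societies with at least two types, we also obtain lower-bound exponents that depend only on the number $L\ge2$ of links formed by the agent's type, and that increase to 1 with $L$.

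## 1 Introduction

An individual with many followers can spread ideas and gather support. This advantage is a form of social capital, and the speed at which it accumulates depends on how people meet. When they meet at random, having followers does not help in attracting more. When they meet through their contacts, each follower brings further introductions.

Alaa, Ahuja and van der Schaar [1] quantify this contrast in a model where linking is driven by utility and takes time. Their paper contains six theorems and does not name a main one. We take it to be the *popularity growth theorem*, stated as Theorem 3 for tolerant societies and Theorem 4 for intolerant ones. The results of [1] on preferential attachment and on inequality of popularity rest on it. Its proof consists of four separate calculations, involving Taylor approximations, incomplete beta functions and a differential equation. The aim of this paper is to replace them with two short arguments.

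### 1.1 A counting perspective on popularity growth

The calculations in [1] count the links that an agent *receives at a given date*. This requires knowing who is still searching at that date and what each searcher's neighborhood looks like. We instead count the links that each younger agent *sends*.

Under random meetings, a newcomer treats all older agents symmetrically. Only its total number of links then matters, and the distribution of its waiting times drops out.

Under opportunistic meetings, we keep only a newcomer's first two meetings. If the first is with a follower of agent $i$ who forms $L$ links, the second is with $i$ with probability at least $1/L$. Giving that follower the weight $1/L$ yields a closed recursive inequality.

Neither argument needs a separate treatment of the two kinds of society.

### 1.2 Preview of the results

**1- Popularity growth.** Theorem 1 gives exact logarithmic asymptotics when no type is opportunistic. When all types are fully opportunistic, it gives an explicit power-law lower bound, provided some type that accepts the agent forms at least two links. Corollary 1 reads off the statement of [1]. The whole proof of Theorem 1 is Appendix A.

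**2- Gregariousness.** Theorem 2 strengthens the bound for intolerant opportunistic societies with at least two types. For types that form at least two links, it gives exponents that ignore population shares and increase to 1 with the number of links. It is not needed for the statement of [1].

**3- Ego network formation time.** For completeness, Theorem 3 gives a short proof of [1, Theorem 1], the only other theorem there with a long proof. It determines the search time in tolerant societies, and its limiting law and mean in intolerant ones.

### 1.3 Related works

The closest work is [1] and its precursor [2], and we know of no other proof of the theorem. The idea of bounding popularity from below by a newcomer's second link is taken from [1, Appendix F]. Our proof of Theorem 3 follows the outline of [1, Appendix C] and adds the tail bound needed for convergence of means.

Search through friends of friends was analyzed by mean-field methods by Jackson and Rogers [3], and with several types by Bramoullé et al. [4]. That local search produces preferential attachment is known from the copying model [5] and the redirection model [6], and solving the resulting recursion as a product is standard. Banerjee, Bhamidi and Huang [7] prove degree asymptotics for related tree models, in which the root can capture a positive fraction of all links. The core in Appendix B plays a role like that of their root. It is built from the classical fact that the powers of two form a Sidon set.

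In [3]–[7] a newcomer forms all its links at birth, so those results do not apply directly. We use no result from any of these papers.

## 2 Model

### 2.1 Network model and birth process

Agent $t$ is born at date $t=1,2,\dots$. The types $\theta_1,\theta_2,\dots$ are independent and lie in a finite set $\Theta$, with $\mathbb P(\theta_t=k)=p_k>0$. The directed graph $G^t$ records the links formed up to and including date $t$. If $j$ links to $i$, then $j$ *follows* $i$, and $i$ is a *followee* of $j$. Links are permanent. The *popularity* $d_i(t)$ is the number of followers of $i$ in $G^t$.

### 2.2 The meeting process

Let $K_{j,t}$ be the set of followees of followees of $j$ in $G^{t-1}$, excluding $j$ and its followees. Each type $k$ has an *opportunism* parameter $\gamma_k\in[0,1]$. At date $t\ge2$, each agent $j\le t$ meets one agent, using fresh independent randomness:

- If $K_{j,t}\neq\emptyset$, then with probability $\gamma_{\theta_j}$ it meets a uniform member of $K_{j,t}$.
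- In all other cases it has a *random meeting*, with a uniform agent of $\{1,\dots,t\}$ other than itself and its followees.

Current followees are excluded from random meetings, as in [1, Appendices C and F].

### 2.3 The linking process

Each type $k$ has a *gregariousness* $L_k\ge1$, written $L_k^*(0)$ in [1]. An agent of type $k$ is *searching* while it has fewer than $L_k$ followees. A searching agent links to the agent it meets if and only if it *accepts* that agent's type. Later meetings have no effect.

In a *tolerant* society every type accepts every type. In an *intolerant* society every type accepts only itself.

These are the rules that [1, Appendix C] attaches to the homophily indices $h_k=0$ and $h_k=1$, and we take them as definitions. The tolerant rule holds when agents are indifferent to type, which is the meaning that [1] gives to $h_k=0$. The closed formula for $h_k$ in [1] can also vanish for agents who are not indifferent. Such agents need not obey this rule, and neither the proofs in [1] nor ours cover them.

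### 2.4 Summary of notation

Put $\bar L=\sum_m p_mL_m$. When an agent $i$ is fixed, $\mathbb P_k$ and $\mathbb E_k$ are conditional on $\theta_i=k$. We write $f\sim g$ if $f/g\to1$, which is the meaning of "$O(g)$" in [1]. We write $f=\Omega(g)$ if $\liminf f/g>0$, which is the meaning of "at least as fast as" in [1, Appendix F]. Implied constants may depend on $i$ and on the parameters of the model.

## 3 Popularity capital and its growth

### 3.1 Popularity growth in tolerant and intolerant societies

The following Theorem is our main result.

**Theorem 1** *(Popularity growth).* Consider a tolerant or an intolerant society, and fix an agent $i$ and a type $k$.

**(a)** If $\gamma_m=0$ for all $m$, then
$$
\mathbb E_k\,d_i(t)\sim\lambda\log t,
$$
where $\lambda=\bar L$ in a tolerant society and $\lambda=L_k$ in an intolerant one.

**(b)** Suppose $\gamma_m=1$ for all $m$. Let $A$ be the set of types $m$ that accept $k$ and have $L_m\ge2$, and suppose $A\ne\emptyset$. Put
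$$
a=\sum_{m\in A}p_m,\qquad b=\sum_{m\in A}\frac{p_m}{L_m}.
$$
Then for all $t\ge i$,
$$
\mathbb E_k\,d_i(t+1)\ \ge\ \frac ab\left[\Big(\frac ti\Big)^{b}-1\right].
$$

**Proof.** See Appendix A. ∎

Part (a) is the first assertion of both Theorems 3 and 4 of [1]. The following Corollary gives their second assertions.

**Corollary 1** *(Opportunism gives power-law growth).* Suppose $\gamma_m=1$ for all $m$.

1. In a tolerant society with $L_m\ge2$ for all $m$, we have $\mathbb E_k\,d_i(t)=\Omega(t^b)$ for every $i$ and $k$, where $b=\sum_m p_m/L_m$.
2. In an intolerant society, there are exponents $b_k$ with $\mathbb E_k\,d_i(t)=\Omega(t^{b_k})$ for every $i$ and $k$. They satisfy $b_k>b_m$ whenever $L_k>L_m$, and $b_k>0$ whenever $L_k\ge2$.

**Proof.** The first claim is Theorem 1(b) with $A=\Theta$. For the second, take $b_k=(L_k-1)\min_m p_m/L_m^2$. If $L_k\geq 2$, Theorem 1(b) with $A=\{k\}$ gives the exponent $p_k/L_k\ge b_k$. If $L_k=1$, then $b_k=0$, and it suffices that agent $i+1$ follows $i$ with positive probability. ∎

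The exponent in the first claim is the one in [1]. Two points in [1] need correction.

First, agents that form only one link never use opportunism. If all $L_m=1$, the growth is therefore logarithmic by Theorem 1(a), whereas the formula in [1] gives $b=1$. Appendix F of [1] assumes $L_m\geq2$ tacitly, when it replaces the probability of this event by 1. Theorem 1(b) handles one-link types by leaving them out of the sum. For the same reason, no positive exponent is possible for a one-link type in an intolerant society.

Second, Theorem 4 of [1] asserts only that ordered exponents exist, and does not give their values. The coefficient that plays this role in its Appendix J equals $4/3$ when $L_k=2$. It cannot be a valid exponent, because $d_i(t)<t$.

### 3.2 Gregariousness in intolerant societies

The exponents in the second claim of Corollary 1 are small and depend on the population shares. One may ask for exponents that depend on gregariousness alone, as the discussion in [1] suggests. The following Theorem provides them.

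**Theorem 2** *(Exponents determined by gregariousness).* There is a strictly increasing function $\beta:\{2,3,\dots\}\to(0,1)$, with $\beta(L)\to1$ as $L\to\infty$, that has the following property. In every intolerant society with $|\Theta|\ge2$ and $\gamma_m=1$ for all $m$,
$$
\mathbb E_k\,d_i(t)=\Omega\big(t^{\beta(L_k)}\big)
$$
for every agent $i$ and every type $k$ with $L_k\ge2$.

**Proof.** See Appendix B. ∎

Thus a very gregarious type has nearly linear expected popularity, however small its population share. The proof uses an event of small but fixed probability, so it does not describe a typical realization. As in [1, Theorem 4], the ordering concerns lower bounds and not exact growth rates.

## 4 Bonding capital and ego network formation time

Let $T_j$ be the number of dates from the birth of $j$ to its last link, both included.

**Theorem 3** *(Ego network formation time).* Let the parameters $\gamma_m\in[0,1]$ be arbitrary. In a tolerant society, $T_j=L_{\theta_j}$ for every $j\ge2$.

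In an intolerant society, put $q_k=\gamma_k+(1-\gamma_k)p_k$. Given $\theta_j=k$, the time $T_j$ converges in distribution as $j\to\infty$ to a sum of $L_k$ independent geometric variables on $\{1,2,\dots\}$. The first has parameter $p_k$ and the others have parameter $q_k$. Moreover,
$$
\mathbb E[T_j\mid\theta_j=k]\ \longrightarrow\ \frac1{p_k}+\frac{L_k-1}{q_k}.
$$

**Proof.** See Appendix C. ∎

This is [1, Theorem 1], where $L_k-1$ is written $L_k^*(\alpha_k^s)$. The proof of our Theorem 1 does not use it.

## 5 Conclusions

In tolerant and intolerant societies alike, the popularity growth theorem follows from counting links at their senders. Symmetry among older agents gives the logarithmic law for random meetings. A newcomer's first two meetings give the power-law lower bound for opportunistic agents who form at least two links. We have not determined the exact growth exponents in the opportunistic case.

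## Appendix A: Proof of Theorem 1

**Part (a).** Let $O_j(t)$ be the number of followees of $j$ in $G^t$ that are older than $j$. Let $\mathbb E'$ denote the unconditional expectation in a tolerant society, and the expectation given $\theta_j=k$ in an intolerant one. In both cases $\mathbb E'L_{\theta_j}=\lambda$.

All meetings are random, so the links of $j$ depend only on the types and on its own draws. The joint law of the types and these links is invariant under permutations of the agents $1,\dots,j-1$. Hence, for $i<j\le t$,
$$
\mathbb P(j\text{ follows }i\text{ in }G^t,\ \theta_i=k)
=\frac{\mathbb E[\text{number of older type-}k\text{ followees of }j\text{ in }G^t]}{j-1}.
$$
The numerator equals $p_k\,\mathbb E'O_j(t)$. In a tolerant society this is because $j$ chooses independently of the other agents' types. In an intolerant society it is because the number counted is $O_j(t)\mathbf 1\{\theta_j=k\}$. Dividing by $p_k$ and summing over $j$ gives
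$$
\mathbb E_k\,d_i(t)=R+\sum_{j=i+1}^{t}\frac{\mathbb E'O_j(t)}{j-1},\tag{A.1}
$$
where $R\in[0,i-1]$ accounts for followers older than $i$. Since $O_j(t)\le L_{\theta_j}$, this is at most $\lambda\log t+O(1)$.

For the lower bound, fix $s$ and condition on $\theta_j$. At date $j+r$, agent $j$ chooses among at least $j-1$ agents. At most $r$ of them are younger than $j$, and it has met at most $r$ of them before. So its first $s$ meetings are with distinct older agents, except with probability at most $s^2/(j-1)$.

Reveal each agent's type only when $j$ first meets it. The revealed types are independent with law $(p_m)$. Hence the probability that the first $s$ meetings are with distinct agents, fewer than $L_{\theta_j}$ of them acceptable, is at most
$$
\delta_s=\mathbb P\big(\mathrm{Bin}(s,\min_m p_m)<\max_m L_m\big).
$$
Outside these two events, $O_j(t)=L_{\theta_j}$ for all $t\ge j+s$. Therefore
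$$
\mathbb E'O_j(t)\ge\lambda\Big(1-\delta_s-\frac{s^2}{j-1}\Big)\qquad(t\ge j+s).
$$
By (A.1), $\liminf_t \mathbb E_k\,d_i(t)/\log t\ge\lambda(1-\delta_s)$. Letting $s\to\infty$ proves (a).

**Part (b).** For $j>i$, let $F_j$ be the event that $\theta_j\in A$ and $j$ follows $i$ in $G^{j+1}$. Define
$$
y_n=\sum_{i<j\le n}\mathbb E_k\!\left[\frac{\mathbf 1_{F_j}}{L_{\theta_j}}\right]\quad(n\ge i),\qquad\text{so that } y_i=0 .
$$
Suppose agent $n+1$ has type $m\in A$. Its first meeting is uniform on $\{1,\dots,n\}$. This meeting and its type are independent of $(\theta_j,\mathbf 1_{F_j})_{i<j\le n}$. There are two disjoint ways for $F_{n+1}$ to occur.

- It meets $i$, and links to it.
- It meets some $j$ for which $F_j$ holds. It accepts $j$ in either kind of society, and links to it. At the next date it is still searching, since $L_m\ge2$. The set $K_{n+1,n+2}$ then contains $i$ and has at most $L_{\theta_j}$ members. So it links to $i$ with probability at least $1/L_{\theta_j}$.

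Adding these contributions gives
$$
\mathbb P_k(F_{n+1}\mid\theta_{n+1}=m)\ge\frac{1+y_n}{n}.\tag{A.2}
$$
Multiply by $p_m/L_m$ and sum over $m\in A$. Since $0<b\le1$, Bernoulli's inequality gives
$$
1+y_{n+1}\ge\Big(1+\frac bn\Big)(1+y_n)\ge\Big(\frac{n+1}{n}\Big)^b(1+y_n).
$$
Hence $1+y_n\ge(n/i)^b$. Using (A.2) once more,
$$
\mathbb E_k\,d_i(t+1)\ge\sum_{n=i}^{t-1}\mathbb P_k(F_{n+1})
\ge\frac{a}{i^b}\sum_{n=i}^{t-1}n^{b-1}
\ge\frac{a}{i^b}\int_i^t x^{b-1}\,dx
=\frac ab\left[\Big(\frac ti\Big)^b-1\right].\qquad∎
$$

## Appendix B: Proof of Theorem 2

For $L\ge2$ define
$$
\rho_L=\Big(1-\frac1L\Big)\prod_{r=1}^{L-2}\frac{rL}{rL+2},\qquad
\beta(L)=\Big(1-\frac1L\Big)\inf_{M\ge L}\rho_M .
$$
We have $\rho_L>0$ and $1-\rho_L\le(3+2\log L)/L$, so $\rho_L\to1$. Hence $\beta$ is positive, strictly increasing and tends to 1, and $\beta(L)<\rho_L$.

Write $L=L_k$, $p=p_k$, $\rho=\rho_L$ and $\beta=\beta(L)$. Choose $s$ with $\rho\,(1-(1-p)^s)>\beta$. Put $D=s+L$, and fix an integer $N>\max(2^L,D)$.

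**Step 1: a closed core.** Put $t_0=i+N+L$. Let $C=\{i,i+2,i+3,\dots,i+N\}$, and identify $C$ with $\mathbb Z/N\mathbb Z$. Let $H$ be the following event:

- The type-$k$ agents born by date $t_0$ are exactly the members of $C$.
- Up to date $i+N$, they meet only agents of other types.
- At date $i+N+1+r$, for $0\le r<L$, each $x\in C$ meets $x+2^r$.

Then $\mathbb P_k(H)>0$. Indeed, the waiting is possible because agent $i+1$ and all agents older than $i$ have other types. The meeting for $r=0$ is random. For $r\ge1$, the agent $x+2^r$ is a followee of the followee $x+2^{r-1}$, and is not yet followed by $x$.

We condition on $H$ from now on. Each member of $C$ has all its $L$ followees in $C$. The differences $2^r-2^{r'}$, for distinct $r,r'\in\{0,\dots,L-1\}$, are distinct modulo $N$. So two members of $C$ share at most one followee. Consequently, a set $S\subset C$ of size $r\le L-1$ has at least
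$$
rL-\binom r2-r\ \ge\ \frac{rL}{2}\tag{B.1}
$$
followees in $C\setminus S$.

**Step 2: anchoring is inherited.** Call a type-$k$ agent *anchored* if it has $L$ followees, at most one of them outside $C$. This property is permanent, and the members of $C$ have it.

Suppose the first link of an agent $j\notin C$ goes to an anchored agent $u$. We claim that, with conditional probability at least $\rho$, its next $L-1$ meetings all lie in $C$, so that $j$ becomes anchored.

If $u\in C$, this is certain, since the set of followees of followees of $j$ stays a nonempty subset of $C$ while $j$ is searching. Otherwise, suppose that $r\le L-2$ such meetings have taken place. Then at most one followee of a followee of $j$ lies outside $C$. The number available in $C$ is at least $L-1$ if $r=0$, and at least $rL/2$ if $r\ge1$, by (B.1). Multiplying the resulting probabilities gives $\rho$.

**Step 3: growth of the anchored set.** Let $n_t$ be the number of type-$k$ agents born by date $t$. Condition also on the whole sequence of types, which almost surely satisfies $n_t/t\to p$.

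Take a type-$k$ agent $j>t_0$ and an older type-$k$ agent $u$. The event that the first link of $j$ goes to $u$, within its first $s$ meetings, is independent of $G^{j-1}$. Its probability is
$$
\pi_j=\sum_{r=0}^{s-1}\frac1{j+r-1}\prod_{l=0}^{r-1}\Big(1-\frac{n_{j+l}-1}{j+l-1}\Big)
\sim\frac{1-(1-p)^s}{n_j}.
$$

Call a type-$k$ agent *prompt* if it lies in $C$ or is anchored within $D$ dates after its birth. Let $z_\nu$ be the expected number of prompt agents among the first $\nu$ agents of type $k$. Then $z_\nu\ge N>D$ for $\nu\ge N$.

Let $j$ be the $\nu$-th agent of type $k$, with $\nu>N$. Every prompt agent among the first $\nu-D-1$ is anchored in $G^{j-1}$. The expected number of these is at least $z_{\nu-1}-D$. By Step 2 and the choice of $s$, for all large $\nu$,
$$
z_\nu-z_{\nu-1}\ge\rho\,\pi_j\,(z_{\nu-1}-D)\ge\frac\beta\nu\,(z_{\nu-1}-D).
$$
As in Appendix A, this gives $z_\nu=\Omega(\nu^\beta)$.

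Let $Z_t$ be the number of anchored agents in $G^t$. For large $t$, its conditional expectation is at least $z_{n_{t-D}}=\Omega(t^\beta)$. Fatou's lemma removes the conditioning on the types, and gives $\mathbb E[Z_t\mid H]=\Omega(t^\beta)$.

**Step 4: the share of agent $i$.** Since $L\ge2$, every anchored agent follows a member of $C$. Thus $\sum_{x\in C}d_x(t)\ge Z_t$.

On $H$, the typed graph $G^{t_0}$ is invariant under rotations of $C$. The later dynamics do not distinguish the members of $C$ by birth date, so all of them have the same conditional expected popularity. Therefore
$$
\mathbb E_k\,d_i(t)\ge\frac{\mathbb P_k(H)}{N}\,\mathbb E[Z_t\mid H]=\Omega(t^\beta).\qquad∎
$$

## Appendix C: Proof of Theorem 3

In a tolerant society, every meeting of a searching agent produces a link. This proves the first claim.

In an intolerant society, condition on $\theta_j=k$, and write $L=L_k$ and $p=p_k$. Let $n_t$ be the number of type-$k$ agents born by date $t$. A meeting in $K_{j,t}$ always produces a link while $j$ is searching. Given the types and the past, a random meeting produces one with probability
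$$
\frac{n_t-1-d}{t-1-d}\ \ge\ \frac{n_t-L}{t},\tag{C.1}
$$
where $d<L$ is the current number of followees of $j$.

**Tails.** By Hoeffding's inequality and a union bound, the right side of (C.1) is at least $p/2$ for all $t\ge j+s/2$, except with probability $O(e^{-cs})$. Here $c>0$, and the bound is uniform in $j$. Hence, for some $c'>0$ and uniformly in $j$,
$$
\mathbb P(T_j>s\mid\theta_j=k)\le\mathbb P\big(\mathrm{Bin}(\lfloor s/2\rfloor,p/2)<L\big)+O(e^{-cs})=O(e^{-c's}).\tag{C.2}
$$
Summing over birth dates and types shows that the expected number of searching agents is bounded uniformly in time.

**The limit.** Fix $s$. Until its first link, $j$ has only random meetings. So the probability that its first link is made within $s$ dates, to an agent that is still searching, is $O(s/j)$.

Otherwise, any first followee acquired in that period already has $L$ followees. While $j$ is searching, at most $L-2$ of these are followed by $j$, and at most one is $j$ itself. So $K_{j,t}$ stays nonempty.

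As $j\to\infty$, the left side of (C.1) tends to $p$ in probability, uniformly over the first $s$ dates. The conditional probability of a link therefore tends to $p$ before the first link, and to $q_k$ afterwards until the search ends. Since $s$ is arbitrary, this proves convergence in distribution. The bound (C.2) gives uniform integrability, and hence convergence of the means. ∎
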